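# Supersparse rational interpolation in smoothed polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *sparse rational interpolation* we have black-box access to $r=f/g$, where $f$ and $g$ are unknown polynomials of degree at most $D$ with at most $t$ terms each. The goal is to write $r$ exactly as a quotient of sparse polynomials. An exponent takes $\log D$ bits, so an efficient algorithm should run in time polynomial in $t$ and $\log D$.

Such algorithms have long been known for $g=1$. For general $g$, the algorithms of Grigoriev, Karpinski and Singer [GKS94] and of Kaltofen and Nehring [KN11] take time exponential in $t$, and the others take time polynomial in $D$. To our knowledge, no polynomial-time algorithm was known even for random $f$ and $g$.

We give one, whose analysis has a parallel in the use of pairs of anchors in the ER-SpUD dictionary learning algorithm [SWW12, BN16]. Assume the coefficients are within a polynomial factor of each other. Our algorithm succeeds for arbitrary exponents and an arbitrary denominator once the coefficients of the numerator are slightly perturbed. It also succeeds for arbitrary coefficients once the exponents are slightly perturbed. This settles the average-case and smoothed versions of the problem. The general worst case remains open.

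## 1 Introduction

There are two hidden nonzero polynomials
$$f=\sum_{a\in A}f_ax^a,\qquad g=\sum_{b\in B}g_bx^b,\qquad A,B\subseteq\{0,\dots,D\},\quad |A|,|B|\le t .$$
After rescaling, their coefficients are rationals in $[-1,1]$ of bit length at most $L$. We know $t,D,L$, and we may evaluate $r=f/g$ numerically on the unit circle. Precisely, a query $(j,N,k)$ costs $k+\log N$ steps and returns $r(e^{2\pi ij/N})$, as a point of the Riemann sphere, to within distance $2^{-k}$. Running times count bit operations.

A *representation* of $r$ is a nonzero pair $(p,q)$ of rational Laurent polynomials with $pg=qf$. We want one with few terms, ideally a *monomial multiple* $cx^j(f,g)$ of the hidden pair.

The problem is called *supersparse* when $D$ is far larger than $t$. This regime arises, for example, when many variables are packed into one by Kronecker substitution. It has difficulties of its own. The reduced form of $(x^D-1)/(x-1)$ has $D$ terms, and deciding whether two sparse polynomials share a factor is NP-hard [Pla84].

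### 1.1 Prior work

| ref | dependence on $t$ | dependence on $D$ | instances |
|---|---|---|---|
| [KT90, KY07, CL11, HL21] | polynomial | polynomial | sparse in lowest terms |
| [GKS94] | exponential | polylogarithmic | all |
| [KN11] | exponential | polylogarithmic (conjectured) | all |
| Theorem 1 | polynomial | polylogarithmic | coefficients of $f$ perturbed |
| Theorem 2 | polynomial | polylogarithmic | exponents perturbed |
| Theorem 3 | polynomial | polylogarithmic | $f$ or $g$ has $O(1)$ terms |

*Figure 1: Algorithms for sparse rational interpolation. The models differ: [GKS94] counts arithmetic operations, and [KN11] uses a modular black box. Our dependence on the coefficients is given in the theorems.*

Sparse *polynomial* interpolation is well understood. Ben-Or and Tiwari [BT88] showed that $2t$ evaluations suffice. Bit complexity polynomial in $t$ and $\log D$ is achieved, for example, in [Man95, GS09].

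For rational functions, Kaltofen and Trager [KT90] showed how to build separate black boxes for the numerator and denominator. Their method and its successors [KY07, CL11, HL21] interpolate a dense univariate rational function, so their cost grows with the degree. Grigoriev, Karpinski and Singer [GKS94] avoided this at a cost singly exponential in $t$. Kaltofen and Nehring [KN11] gave a method that is practical for very few terms, and it too is exponential in $t$. Whether both dependences can be made polynomial has remained open. The obstacle is computational, since $O(t^2)$ values already determine $r$; see for example [MLE20].

**Our contribution:** We give a positive answer for perturbed instances. Throughout, $\sigma,\delta\in(0,1/2]$ are known to the algorithm, $R=t/(\sigma\delta)$, and $C$ denotes a sufficiently large absolute constant. The perturbation model follows [BV06]: an adversary picks independent distributions, subject only to an upper bound on the probability of each value.

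**Theorem 1.** *Fix any $A$, $B$ and $g$ with $|g_b|\ge\sigma$ for $b\in B$, and let $H\ge R^C$ be an integer. Let the $f_a$ be independent random elements of $H^{-1}\mathbb Z\cap[-1,1]$ that take each value with probability at most $1/(\sigma H)$. In time $\mathrm{poly}(R,\log D,L)$ one can find, with probability at least $1-\delta$, a representation of $r$ with $R^{O(1)}$ terms.*

*On this event the output is a monomial multiple of $(f,g)$, unless $f$ and $g$ share a nonzero root. They share one with probability at most $D/(\sigma H)$.*

By passing to $1/r$, one may perturb the denominator instead.

**Theorem 2.** *Fix any coefficients for $f$ and $g$ of absolute value at least $\sigma$. Let the exponents be independent random elements of $\{0,\dots,D\}$ that take each value with probability at most $R^{-C}$. In time $\mathrm{poly}(R,\log D,L)$ one can find, with probability at least $1-\delta$, a monomial multiple of $(f,g)$.*

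Theorem 2 does not need $f$ and $g$ to be coprime. It also handles uniformly random instances with integer coefficients of any bit length. With probability $1-\delta$ all such coefficients are at least $\delta/(2t)$ times the height bound, so the theorem applies unless $D\le(t/\delta)^{O(1)}$. In that remaining case dense interpolation is already efficient.

Without randomness we prove only the following.

**Theorem 3.** *Suppose all coefficients lie in $H^{-1}\mathbb Z$ and $\min(|A|,|B|)\le k$. A representation of $r$ can be found with probability $2/3$ in time $(2tH)^{O(k^2)}\mathrm{poly}(\log D)$.*

Our algorithms may fail, but they never return an incorrect representation. The degrees of the polynomials in the running times are large, and we have not optimized them.

### 1.2 Approach overview

Let $\mu$ be the uniform probability measure on the unit circle $\mathbb T$. Norms $\|\cdot\|_p$ are taken in $L_p(\mu)$, and $\hat\phi(\lambda)=\int\phi\,x^{-\lambda}d\mu$. For a set $\Lambda$, we write $k\Lambda$ for its $k$-fold sumset.

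Fix $N>D$, and let $X$ be the $N\times2N$ matrix whose rows list the coefficients of $(x^cf,x^cg)$ modulo $x^N-1$. If $g$ has no zero among the $N$th roots of unity, the row space of $X$ consists of the pairs $(p,q)$ with $p=rq$ at those points. So the black box reveals the row space of a sparse matrix, and we want a row. This is the problem of complete dictionary learning. A similar circulant reduction is used for blind deconvolution in [WC16].

The ER-SpUD algorithm of Spielman, Wang and Wright [SWW12] fixes the value of one coordinate, which we call an *anchor*, and minimizes the $\ell_1$ norm over the row space. A tie between entries can defeat a single anchor, so it also uses pairs. Błasiok and Nelson [BN16] showed that trying *all* pairs makes a decisive difference. One then needs only that a good pair exists, and recovery conditions need checking for only polynomially many candidates.

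Our argument also involves a pair of anchors, and has two steps. Our $X$ is exponentially large, and its entries are strongly dependent. We therefore use neither the linear program nor the chaining bound of [BN16].

First, we fix $p_0=1$ and minimize $\|p\|_2^2+\xi\|q\|_2^2$. The optimal $q$ is proportional to $\psi_1\circ r$, where
$$\psi_1(z)=\frac{\bar z}{|z|^2+\xi}.$$
This is a bounded function of $r$, so its large Fourier coefficients can be found in time polynomial in $\log D$. They link the hidden exponents into a connected graph. Exploring that graph is expensive unless its diameter is bounded.

Second, we bound the diameter using $\log|r|=\log|f|-\log|g|$. Put $h(c)=\int x^c/f\,d\mu$. To first order, the Fourier coefficient of $\log|r|$ at $a-c$ depends on $f_a$ with slope
$$\tfrac12\big(h(c)+h(2a-c)\big),$$
whatever $g$ is. Some $c$ has $|h(c)|\ge1/t$. It would serve as an anchor for every $a$, were it not for ties $h(2a-c)\approx-h(c)$. We show that there is a *pair* of anchors that cannot both be tied, except at one value of $a$. The algorithm does not know the pair, so it includes all short combinations of the frequencies it has found.

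Searching for large Fourier coefficients of a nonlinear function of a sparse polynomial goes back to Jackson [Jac97]. Using a perturbation to make relevant Fourier coefficients large is an idea of Kalai, Samorodnitsky and Teng [KST09].

> **Interpolate**$(\Psi,\eta)$, for a set $\Psi$ of test functions and a threshold $\eta\le1/2$.
>
> 1. Find a set $\Lambda_0$ containing every $\lambda$ with $\max_{\psi\in\Psi}|\widehat{\psi\circ r}(\lambda)|\ge\eta$, and no $\lambda$ for which this maximum is below $\eta/2$.
> 2. Set $\Lambda=\Lambda_0\cup(-\Lambda_0)\cup\{0\}$ and $U=7\Lambda$.
> 3. Compute the space $V_U$ of pairs $(p,q)$ supported on $U$ with $pg=qf$.
> 4. Return a nonzero element of $V_U$ of least width, or fail if $V_U=0$.

*Figure 2: The interpolation algorithm. The width of a pair is its largest exponent minus its smallest.*

For Theorem 1 we take $\Psi=\{\psi_1,\psi_2\}$. Here $\xi=\eta^3/t^2$, and $\psi_2(z)$ is $\log|z|$ clipped to $[-M,M]$ with $M=Ct^2/\eta^2$. The analysis rests on three deterministic conditions.

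- **(P0)** $\mu\{|f|\le\eta\}\le\eta$.
- **(P1)** For all $a\in A$ and $b\in B$, $|f_ag_b|>5t^2\eta$. For all distinct $a,a'\in A$ and all $b,b'\in B$, $|f_ag_b-f_{a'}g_{b'}|>5t^2\eta$.
- **(P2)** There are integers $c_-,c_+$ such that every $a\in A$, with at most one exception, satisfies $|\widehat{\log|r|}(a-c)|\ge2\eta$ for some $c\in\{c_-,c_+\}$.

**Theorem 4.** *Suppose (P0)–(P2) hold and Step 1 succeeds. Then $V_U$ contains a monomial multiple of $(f,g)$. If $f$ and $g$ share no nonzero root, the output is such a multiple.*

Section 2 proves this and derives Theorems 1 and 3. Section 3 collects background and implements Steps 1, 3 and 4. Section 4 establishes (P0) and (P2). Theorem 2 is proved in Appendix A.

## 2 Conditions that guarantee recovery

We begin with what $\psi_1$ reveals about the two supports.

**Lemma 5.** *Suppose $\mu\{|f|\le\rho\}\le\eta$, and let $\xi=\eta\rho^2/t^2$. Let $\Lambda$ be a symmetric set containing $0$ and every $\lambda$ with $|\widehat{\psi_1\circ r}(\lambda)|\ge\eta$.*

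1. *If $b\in B\setminus(A+\Lambda)$, then $|g_b|\le3t\eta$.*
2. *Let $A=A'\sqcup A''$ with $(A'-A'')\cap2\Lambda=\emptyset$, and split $f=f'+f''$ accordingly. Then the terms of $g$ can be split as $g=g'+g''$ so that every coefficient of $g''f'-g'f''$ has absolute value at most $5t^2\eta$.*

*Proof.* Let $\phi=\psi_1\circ r=\bar fg/(|f|^2+\xi|g|^2)$. Then
$$g-\phi f=\frac{\xi|g|^2g}{|f|^2+\xi|g|^2}.$$
Its modulus is at most $t$ everywhere, and at most $\xi t^3/\rho^2=t\eta$ where $|f|>\rho$. Hence
$$\|g-\phi f\|_1\le2t\eta. \tag{1}$$
Also, if $f'$ is the part of $f$ supported on any set $A'\subseteq A$, then
$$|\widehat{\phi f'}(c)|\le\sum_{a\in A'}|\hat\phi(c-a)|\le t\eta\qquad\text{for }c\notin A'+\Lambda. \tag{2}$$
Part 1 follows from (1) and (2) with $A'=A$.

For part 2, note that $A'+\Lambda$ and $A''+\Lambda$ are disjoint. Let $g'$ be the part of $g$ supported on $A'+\Lambda$, and put $w=\phi f'-g'$. Outside $A'+\Lambda$ we have $|\hat w|\le t\eta$ by (2). On $A'+\Lambda$, the coefficients of $w$ equal those of $(\phi f-g)-\phi f''$, so they are at most $3t\eta$ by (1) and (2). Finally,
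$$g''f'-g'f''=gf'-g'f=(g-\phi f)f'+wf,$$
and the right side has coefficients at most $2t^2\eta+3t^2\eta$. ∎

**Proof (of Theorem 4).** By (P0), Lemma 5 applies with $\rho=\eta$. Part 1 and (P1) give $B\subseteq A+\Lambda$.

Next, every partition of $A$ into nonempty sets $A',A''$ satisfies
$$(A'-A'')\cap2\Lambda\ne\emptyset. \tag{3}$$
Otherwise take $g',g''$ from part 2. At least one of $g''f'$ and $g'f''$ is nonzero. At the highest degree occurring in either, their difference has a coefficient of the form $\pm f_ag_b$ or $f_ag_b-f_{a'}g_{b'}$ with $a\ne a'$. This contradicts (P1).

By (P1) and inequality (4) below, $\|\log|r|\|_2=O(t+\log(1/\eta))$. Therefore
$$\|\psi_2\circ r-\log|r|\|_1\le\|\log|r|\|_2^2/M\le\eta .$$
So the frequencies $a-c$ in (P2) lie in $\Lambda$. Thus $A$ splits into at most three nonempty parts, each contained in a translate of $\Lambda$.

Call two parts linked if they contain elements differing by a member of $2\Lambda$. By (3) the graph of links is connected. It has at most three vertices, so some part is linked to all the others. For $a_0$ in that part, $A-a_0\subseteq6\Lambda$, and hence $B-a_0\subseteq7\Lambda$. This shows that $x^{-a_0}(f,g)\in V_U$.

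If $f$ and $g$ share no nonzero root, every representation is $z\cdot(f,g)$ for a Laurent polynomial $z$. Its width is that of $z$ plus that of $(f,g)$. Step 4 therefore returns one in which $z$ is a monomial. ∎

Integrality can take the place of (P1), and (P2) is unnecessary when $A$ is small.

**Proof (of Theorem 3).** Trying both $r$ and $1/r$, we may assume $|A|\le k$. Among the representations obtained from $(f,g)$ by deleting terms, choose a minimal one and rename it $(f,g)$. Put $\eta=1/(6t^2H^2)$ and $\rho=(\eta/C_0)^k/H$, with $C_0$ from Theorem 7. That theorem gives $\mu\{|f|\le\rho\}\le\eta$. Run Steps 1 and 2 with $\Psi=\{\psi_1\}$ and $\xi=\eta\rho^2/t^2$.

Part 1 of Lemma 5 gives $B\subseteq A+\Lambda$. Suppose (3) fails for some partition. The polynomial in part 2 has coefficients in $H^{-2}\mathbb Z$ that are smaller than $H^{-2}$, so it vanishes. Then $(f',g')$ is a representation, contradicting minimality.

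So $A$ is connected by steps in $2\Lambda$, and a translate of $A\cup B$ lies in $(2k-1)\Lambda$. Use this set as $U$. By Lemma 9, $|\Lambda|\le(2tH)^{O(k)}$, and Lemma 10 gives the running time. ∎

We now turn to the random model of Theorem 1. Set
$$\varepsilon=R^{-C_1},\qquad\eta=\varepsilon^{9/8},$$
where $C_1$ is a large absolute constant, and assume $H\ge1/\eta$. In the next proof and in Section 4, the exponents in $R^{O(1)}$ do not depend on $C_1$. We repeatedly use that $f_a$ lies in a given interval of length $\ell$ with probability at most $(\ell+1/H)/\sigma$.

**Theorem 6.** *In the setting of Theorem 1, (P0)–(P2) hold simultaneously with probability at least $1-\delta/2$.*

*Proof.* Condition (P1) consists of at most $2t^4$ inequalities. Given the other coefficients, each one excludes an interval of length at most $10t^2\eta/\sigma$ for $f_a$. So (P1) fails with probability at most $R^{O(1)}\eta\le\delta/8$.

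If $|A|=1$, then (P2) is vacuous and (P1) implies (P0). The case $|A|\ge2$ is Theorem 11. ∎

**Proof (of Theorem 1).** Run Step 1 with failure probability $\delta/2$, and apply Theorems 4 and 6. The bounds on time and on $|U|$ follow from Lemmas 9 and 10. Finally, $g$ has at most $D$ nonzero roots. Conditioning on all coefficients of $f$ but one shows that each is a root of $f$ with probability at most $1/(\sigma H)$. ∎

## 3 Analytic and algorithmic background

### 3.1 Small values of sparse polynomials

Write $\|F\|_W$ for the sum of the absolute values of the coefficients of $F$.

**Theorem 7** (Nazarov [Naz93]). *There is an absolute constant $C_0\ge1$ such that, for every polynomial $F$ with $k$ terms and every $E\subseteq\mathbb T$ of positive measure,*
$$\|F\|_W\le(C_0/\mu(E))^{k-1}\sup_E|F| .$$

If $F\ne0$ has at most $t$ terms, it follows that $\mu\{|F|\le e^{-y}\|F\|_W\}\le C_0e^{-y/t}$ for $y\ge0$. Since $|F|\le\|F\|_W$ on $\mathbb T$, integrating this tail gives
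$$\|\log|F|\|_6\le Ct+\big|\log\|F\|_W\big|. \tag{4}$$

### 3.2 Finding large Fourier coefficients

**Theorem 8** ([AGS03]; see also [Man95]). *Suppose we have query access to $\phi:\mathbb Z_N\to\mathbb C$ with $|\phi|\le M$. In time $\mathrm{poly}(\log N,M/\eta,\log(1/\delta))$ one can produce a list that, with probability $1-\delta$, contains every frequency whose normalized Fourier coefficient has modulus at least $\eta$.*

**Lemma 9.** *Let $\psi$ be an efficiently computable $J$-Lipschitz function on the Riemann sphere with $|\psi|\le M$. Step 1 for $\psi$ can be carried out with probability $1-\delta$ in time $\mathrm{poly}(M/\eta,\log J,\log D,\log(1/\delta))$. It yields at most $4M^2/\eta^2$ frequencies, each of modulus at most $DJ/\eta$.*

*Proof.* A great circle pulls back under $r$ to the zero set of a trigonometric polynomial of degree at most $D$. So almost every great circle is met at most $2D$ times. By Crofton's formula the curve $r|_{\mathbb T}$ has length at most $2\pi D$, an argument from [WT94]. Thus $\phi=\psi\circ r$ has total variation at most $2\pi DJ$, and $|\hat\phi(\lambda)|\le DJ/|\lambda|$. Only $|\lambda|\le W:=DJ/\eta$ matter.

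For such $\lambda$, the $N$-point Riemann sum for $\hat\phi(\lambda)$ has error at most $2\pi(DJ+WM)/N$. Choose a power of two $N>2W$ making this at most $\eta/16$, and evaluate $\phi$ to accuracy $\eta/16$. The discrete coefficients are then within $\eta/8$ of the true ones.

Apply Theorem 8 with threshold $\eta/2$. For each listed $\lambda$ with $|\lambda|\le W$, estimate its discrete coefficient to within $\eta/8$ by sampling. Keep $\lambda$ if the estimate has modulus at least $3\eta/4$. Parseval's identity bounds the number kept. ∎

For $\psi_1$, both $M$ and $J$ are $O(1/\xi)$. For $\psi_2$, $\log J=O(M)$.

### 3.3 Interpolation on a known support

**Lemma 10.** *For $U\subseteq[-W,W]\cap\mathbb Z$, Steps 3 and 4 can be carried out exactly in time $\mathrm{poly}(|U|,t,L,\log(D+W))$.*

*Proof.* Let $m=2t|U|$, $N=2W+D+2$ and $\omega=e^{2\pi i/N}$. For $0\le j<m$, write $r(\omega^j)=\alpha_j/\beta_j$ with $|\alpha_j|^2+|\beta_j|^2=1$. On pairs supported on $U$, consider the Hermitian form
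$$Q(p,q)=\sum_{j<m}|\beta_jp(\omega^j)-\alpha_jq(\omega^j)|^2 .$$
The black box gives its matrix to any polynomial number of bits.

If $pg=qf$, then $(p,q)$ is a multiple of the reduced form of $r$, so $Q(p,q)=0$. In general, $(f,g)(\omega^j)$ equals $(\alpha_j,\beta_j)$ times a scalar of modulus at most $2t$. Hence
$$4t^2Q(p,q)\ge\sum_{j<m}|(pg-qf)(\omega^j)|^2\ge(mN^m)^{-2}\|pg-qf\|_2^2 .$$
For the last step, $pg-qf$ has at most $m$ exponents, and they are distinct modulo $N$. By Lagrange's formula, the inverse of the corresponding square Vandermonde matrix has entries of modulus at most $N^m$.

The map $(p,q)\mapsto pg-qf$ has a rational matrix of polynomial bit length. So its nonzero singular values are at least $2^{-\mathrm{poly}}$, and the orthogonal projector onto its kernel has rational entries of polynomial bit length. It follows that $Q$ has the same kernel, and that its nonzero eigenvalues are at least $2^{-\mathrm{poly}}$.

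We approximate the projector onto $\ker Q$ to polynomially many bits and recover it exactly by continued fractions. For Step 4, we use Gaussian elimination to test each interval with endpoints in $U$ for a nonzero element supported there. ∎

## 4 Proof of the two-anchor bound

This section proves the remaining part of Theorem 6.

**Theorem 11.** *If $|A|\ge2$, then (P0) and (P2) hold with probability at least $1-3\delta/8$.*

We reveal $f$ in two stages. A coarse copy of $f$ determines the anchors. The remaining randomness is fine enough that it affects $\log|f|$ almost linearly.

Partition $[-1,1]$ into $n_0=\lceil2t/\varepsilon\rceil$ equal intervals, called cells. Their length lies in $[\varepsilon/(2t),\varepsilon/t]$. Let $F_a$ be the point at relative position $u_a$ in the cell containing $f_a$, where the $u_a$ are uniform on $[0,1]$ and independent of everything else. Put $F=\sum_{a\in A}F_ax^a$.

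Then $|f-F|\le\varepsilon$ on $\mathbb T$. The $F_a$ are independent, and they have densities at most $2/\sigma$ because $1/H\le\varepsilon/(2t)$.

**Lemma 12.** *With probability at least $1-\delta/4$,*
$$\int|F|^{-3/2}d\mu\le K:=C\sigma^{-3/2}/\delta. \tag{5}$$

*Proof.* Fix distinct $a,a'\in A$ and $x=e^{i\theta}$, and condition on all coefficients except $F_a$ and $F_{a'}$. Then $F(x)$ has planar density at most $\rho=4\sigma^{-2}/|\sin((a-a')\theta)|$. So
$$\mathbb E|F(x)|^{-3/2}\le\int_0^\infty\min(1,\pi\rho y^{-4/3})\,dy=4(\pi\rho)^{3/4}.$$
The mean of $|\sin((a-a')\theta)|^{-3/4}$ over $\theta$ is a finite absolute constant. Markov's inequality finishes the proof. ∎

Whenever (5) holds, define $h(c)=\int x^c/F\,d\mu$ for $c\in\mathbb Z$. These numbers are real because $F$ has real coefficients.

**Lemma 13.** *Assume (5), and let $\gamma=1/(32t^4K^2)$. There are integers $c_-\le c_+$, depending only on $F$, such that every integer $a\ne(c_-+c_+)/2$ has some $c\in\{c_-,c_+\}$ with*
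$$|h(c)+h(2a-c)|\ge\gamma .$$

*Proof.* Since $\sum_aF_ah(a)=1$, some $c$ has $|h(c)|\ge1/t$. The Hausdorff–Young inequality gives
$$\sum_c|h(c)|^3\le\|1/F\|_{3/2}^3\le K^2 .$$
So the number $m$ of indices with $|h(c)|\ge1/(2t)$ satisfies $1\le m\le8t^3K^2$.

Divide $[1/(2t),1/t)$ into $m+1$ equal half-open intervals. Each has length at least $\gamma$, and one of them contains no value $|h(c)|$. Let $\tau$ be its right endpoint. Let $c_-$ and $c_+$ be the least and greatest indices with $|h(c)|\ge\tau$. Then $|h(c)|<\tau-\gamma$ outside $[c_-,c_+]$.

If $a>(c_-+c_+)/2$, then $2a-c_->c_+$, and we take $c=c_-$. If $a<(c_-+c_+)/2$, then $2a-c_+<c_-$, and we take $c=c_+$. ∎

**Lemma 14.** *Assume (5). Then (P0) holds, and the function*
$$E=\log|f|-\log|F|-\operatorname{Re}\frac{f-F}{F}$$
*satisfies $\|E\|_1\le\eta$.*

*Proof.* Let $Z=\{|F|\le2\varepsilon\}$. By (5), $\mu(Z)\le K(2\varepsilon)^{3/2}\le\eta$. Since $\{|f|\le\eta\}\subseteq Z$, this gives (P0).

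Outside $Z$, the ratio $z=(f-F)/F$ has $|z|\le1/2$. There $|E|\le|z|^2\le|z|^{3/2}$, which contributes at most $K\varepsilon^{3/2}$ to $\|E\|_1$.

On $Z$, the linear term contributes at most $\varepsilon\int_Z|F|^{-1}d\mu\le\varepsilon(2\varepsilon)^{1/2}K$. By Hölder's inequality, the logarithms contribute at most
$$\mu(Z)^{5/6}\big(\|\log|f|\|_6+\|\log|F|\|_6\big).$$
By (5), $\sup_{\mathbb T}|F|\ge K^{-2/3}$. So both $\|F\|_W$ and $\|f\|_W$ lie in $[K^{-2/3}/2,\,t]$, and (4) bounds the two norms by $R^{O(1)}$. Altogether $\|E\|_1\le R^{O(1)}\varepsilon^{5/4}\le\eta$. ∎

**Proof (of Theorem 11).** By Lemmas 12 and 14, it remains to bound the probability that (5) holds and (P2) fails.

Fix $a\in A$. Suppose (5) holds and $a$ is not the midpoint in Lemma 13. Let $c$ be the anchor that the lemma assigns to $a$. The Fourier coefficient of $\operatorname{Re}(x^a/F)$ at $a-c$ is
$$\frac12\int\frac{x^c}{F}\,d\mu+\frac12\,\overline{\int\frac{x^{2a-c}}{F}\,d\mu}=\frac{h(c)+h(2a-c)}2 .$$
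Therefore
$$\widehat{\log|r|}(a-c)=\frac{h(c)+h(2a-c)}2\,f_a+T+\hat E(a-c),$$
where $T$ depends only on $F$, $g$ and the coefficients $f_{a'}$ with $a'\ne a$.

If the left side has modulus below $2\eta$, then Lemmas 13 and 14 confine $f_a$ to an interval of length $12\eta/\gamma$. This interval is determined by $F$, $g$ and $(f_{a'})_{a'\ne a}$.

Now condition on $(f_{a'})_{a'\ne a}$ and on all the positions $(u_{a'})_{a'\in A}$. Then $F$ is a function of the cell containing $f_a$. So the bad values of $f_a$ lie in a fixed union of at most $n_0$ such intervals, whose probability is at most
$$\frac{n_0}{\sigma}\Big(\frac{12\eta}{\gamma}+\frac1H\Big)\le R^{O(1)}\varepsilon^{1/8}\le\frac{\delta}{8t}.$$
A union bound over $a\in A$ completes the proof. ∎

## Appendix

## A Recovery for arbitrary coefficients and perturbed exponents

Here we prove Theorem 2, which covers cases such as $\pm1$ coefficients. Write
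$$F(y)=\sum_{i\le n_1}u_iy_i,\qquad G(y)=\sum_{n_1<i\le n}u_iy_i,\qquad\sigma\le|u_i|\le1,\quad n\le2t.$$
Then $f=F(x^e)$ and $g=G(x^e)$, where $x^e=(x^{e_1},\dots,x^{e_n})$. The $e_i$ are independent and take each value with probability at most $1/S$, where $S=R^C$. Exponents in $R^{O(1)}$ do not depend on this $C$.

Write $\operatorname{sgn}z=z/|z|$. We compare the spectrum of $\operatorname{sgn}r$ with that of $\operatorname{sgn}(F/G)$ on $\mathbb T^n$, using two lemmas proved afterwards.

**Proof (of Theorem 2).** For a small absolute constant $c>0$, set
$$\eta=\frac{\sigma^2}{16t^2},\qquad\varepsilon=c\,\sigma\eta\delta,\qquad\beta=c\,\eta^2\sqrt\delta,\qquad M=t/\varepsilon .$$
Run **Interpolate** with the single test function
$$\psi_3(z)=\operatorname{sgn}(z)\min(1,M|z|,M/|z|).$$
It is bounded by $1$ and $O(M)$-Lipschitz on the sphere, so Lemmas 9 and 10 give the running time.

Let $s(z)=z/\max(|z|,\varepsilon)$ and $\Phi=s(F)\overline{s(G)}$. This function on $\mathbb T^n$ is $O(1/\varepsilon)$-Lipschitz in each variable. Let $\mathbf 1_i$ be the $i$th basis vector of $\mathbb Z^n$. Since $F$ and $G$ use disjoint variables, Lemma 16 gives
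$$|\hat\Phi(\mathbf 1_i-\mathbf 1_j)|\ge\frac{\sigma^2}{4t^2}-\frac{2\varepsilon}{\sigma}\ge3\eta\qquad(i\le n_1<j). \tag{6}$$

Let $\mathcal K=\{k:|\hat\Phi(k)|\ge\beta\}$ and $\Phi_0=\Phi-\sum_{k\in\mathcal K}\hat\Phi(k)y^k$. Parseval's identity gives $|\mathcal K|\le\beta^{-2}$ and $\sum_k|\hat\Phi_0(k)|^4\le\beta^2$. The Lipschitz bound gives $\|k\|_\infty=O(1/(\varepsilon\beta))$ on $\mathcal K$. So $\Phi_0$ has supremum and Lipschitz constant at most $R^{O(1)}$.

Put $\mathcal L=\mathcal K\cup(-\mathcal K)\cup\{0\}$ and $\mathcal M=7\mathcal L+\{0,\mathbf 1_1,\dots,\mathbf 1_n\}$. These sets do not depend on $e$. We claim that each of the following events fails with probability at most $\delta/4$.

1. The map $\pi(k)=\langle k,e\rangle$ is injective on $\mathcal M$.
2. Every Fourier coefficient of $\phi_0(x)=\Phi_0(x^e)$ has modulus at most $\eta/8$.
3. $\|\psi_3\circ r-\Phi(x^e)\|_1\le\eta/8$.

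For the first, each nonzero $k$ has $\mathbb P(\langle k,e\rangle=0)\le1/S$, and $|\mathcal M|\le R^{O(1)}$.

For the second, we use the identity
$$\sum_\lambda|\hat\phi_0(\lambda)|^4=\int_{\mathbb T^3}\phi_0(x_1)\phi_0(x_2)\overline{\phi_0(x_3)\phi_0(x_1x_2/x_3)},$$
and the same identity for $\Phi_0$ on $(\mathbb T^n)^3$. By Lemma 15, the left side has expectation at most $\beta^2+R^{O(1)}S^{-1/14}\le2\beta^2$. Markov's inequality gives the claim.

For the third, the two functions are bounded by $1$ and agree wherever $|f|,|g|\ge\varepsilon$. Choose a Lipschitz function lying between the indicators of $\{|F|\le\varepsilon\}$ and $\{|F|\le2\varepsilon\}$. Lemmas 15 and 16 then give $\mathbb E\,\mu\{|f|\le\varepsilon\}\le3\varepsilon/\sigma$, and likewise for $g$. So the norm has expectation at most $12\varepsilon/\sigma$, and Markov's inequality applies again.

Suppose all three events hold and Step 1 succeeds. If $\lambda=\pi(k)$ with $k\in\mathcal K$, then $\widehat{\psi_3\circ r}(\lambda)$ is within $\eta/4$ of $\hat\Phi(k)$. At every other $\lambda$ it has modulus at most $\eta/4$. Together with (6), this gives
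$$A-B\subseteq\Lambda\subseteq\pi(\mathcal L).$$
For any $b_0\in B$, the first inclusion puts $A-b_0$ and $B-b_0$ in $2\Lambda$. Hence $x^{-b_0}(f,g)\in V_U$.

By the second inclusion, any $(p,q)\in V_U$ equals $(P(x^e),Q(x^e))$ for Laurent polynomials $P,Q$ supported on $7\mathcal L$. Then $PG-QF$ is supported on $\mathcal M$ and vanishes after substituting $y=x^e$. By injectivity, $PG=QF$.

The linear forms $F$ and $G$ use disjoint variables, so they are coprime. Hence $(P,Q)$ is a Laurent polynomial multiple of $(F,G)$, and $(p,q)$ is one of $(f,g)$. As in Theorem 4, Step 4 returns a monomial multiple. ∎

**Lemma 15.** *Let $\Theta:(\mathbb T^3)^n\to\mathbb C$ be bounded by $J$ and $J$-Lipschitz in each variable. Let $x$ be uniform on $\mathbb T^3$ and independent of $e$, with powers taken coordinatewise. Then*
$$\Big|\mathbb E\,\Theta(x^{e_1},\dots,x^{e_n})-\int\Theta\Big|=O(nJS^{-1/14}).$$

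*Proof.* Given $x$, the $n$ arguments are independent. Replace them one at a time by uniform points. At step $i$ we compare $\mathbb E_{e_i}\theta(x^{e_i})$ with $\int\theta$, for some function $\theta$ on $\mathbb T^3$ obeying the same bounds as $\Theta$.

The Fejér mean of $\theta$ of order $m$ is uniformly within $O(J/\sqrt m)$ of $\theta$, and its coefficients have modulus at most $J$. So the step costs at most
$$O(J/\sqrt m)+J\sum_{0<\|k\|_\infty\le m}\big|\mathbb E_{e_i}(x_1^{k_1}x_2^{k_2}x_3^{k_3})^{e_i}\big| .$$
Each summand has mean square over $x$ equal to $\sum_j\mathbb P(e_i=j)^2\le1/S$. The average cost is therefore $O(J(m^{-1/2}+m^3S^{-1/2}))$. Take $m=\lceil S^{1/7}\rceil$. ∎

**Lemma 16.** *Let $y$ be uniform on $\mathbb T^n$. Then $\mathbb P(|F(y)|\le v)\le v/\sigma$ for $v>0$, and $|\mathbb E[\bar y_i\operatorname{sgn}F(y)]|\ge\sigma/(2t)$ for $i\le n_1$. The same holds for $G$ with $i>n_1$.*

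*Proof.* Fix all variables except $y_i$. Then $F(y)$ is uniform on the boundary of a disc $\Delta$ of radius $\rho=|u_i|\ge\sigma$. For $v<\rho$, a disc of radius $v$ covers at most a fraction $\arcsin(v/\rho)/\pi\le v/\rho$ of this circle. This proves the first claim.

For the second we may assume $u_i>0$. Then $\operatorname{Re}(\bar y_i\operatorname{sgn}F(y))$ is the outward normal derivative of $|z|$ on $\partial\Delta$. The Laplacian of $|z|$ is $1/|z|$, and $|z|\le t$ on $\Delta$. By the divergence theorem, the mean of this derivative is
$$\frac1{2\pi\rho}\int_\Delta\frac{dA}{|z|}\ge\frac{\rho}{2t}.$$
Averaging over the other variables completes the proof. ∎
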